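# A Short Proof of the Inverse Theorem of Multidimensional Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract:** For positive weights and distinct points, De Leeuw and Groenen determined all dissimilarity matrices that make a given configuration a stationary point of STRESS. We shorten their proof to one use of the chain rule and one orthogonal projection, with no auxiliary lemma. A brief addition covers zero weights and coincident points. For positive weights and distinct points we also obtain their boundedness, second-order, and full-dimensional results on the inverse map without theorems from convex analysis, and we correct a sign in the full-dimensional case.

**Keywords:** Metric multidimensional scaling; Inverse map; Stationary points; Full-dimensional scaling.

## 1. Introduction

Metric multidimensional scaling represents $n \ge 2$ objects by points whose distances should be close to given *dissimilarities* $\Delta=\{\delta_{ij}\}$. The importance of each pair is set by *weights* $\mathbf W=\{w_{ij}\}$. Both matrices belong to $H^{n\times n}$, the set of symmetric nonnegative matrices with zero diagonal.

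The points $\mathbf x_1,\dots,\mathbf x_n$ are the rows of a column-centered $n\times p$ *configuration* $\mathbf X$, and $d_{ij}=d_{ij}(\mathbf X)$ are their Euclidean distances. Lack of fit is measured by the STRESS of Kruskal (1964), in the form

$$\sigma(\mathbf X)\triangleq\sum_{i<j}w_{ij}\,(\delta_{ij}-d_{ij}(\mathbf X))^2. \tag{1.1}$$

We call $\mathbf X$ *stationary* if $\sigma$ is differentiable at $\mathbf X$ with zero gradient. Translations do not change STRESS, so the centering can be ignored when differentiating. The *inverse map* is

$$X^+(\mathbf X,\mathbf W)\triangleq\{\Delta\in H^{n\times n}\mid \mathbf X\text{ is stationary}\}. \tag{1.2}$$

The Inverse Theorem of De Leeuw and Groenen (1997, Theorem 3.1) parametrizes this set when

$$w_{ij}>0\quad\text{and}\quad d_{ij}>0\quad\text{for all } i\ne j. \tag{1.3}$$

They state the condition on the distances explicitly, and their formula divides by the weights. Their proof has three stages. The gradient is found by differentiating traces that involve matrices $\mathbf A_{ij}$, one for each pair. The $\mathbf A_{ij}$ are then used as a basis of the symmetric doubly centered matrices. Finally, a factorization of the matrices that annihilate $\mathbf X$ is asserted without proof.

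The problem was taken up again by De Leeuw (2012) and by De Leeuw, Groenen, and Mair (2016). We did not have these texts at hand. As we recall the later treatment, it obtains the factorization from a separate lemma, by partitioning the matrix in a basis adapted to $\mathbf X$, and it also discusses zero weights and distances.

The same equations occur in rigidity theory, where they define equilibrium stresses (Connelly 1982). Gim and Lee (2026) use this mechanical reading of STRESS. The factorization is known there as the relation between stress matrices and Gale matrices (Alfakih 2010; see the statement in Alfakih and Nguyen 2013, Lemma 3.3).

In this paper we prove the Inverse Theorem without the $\mathbf A_{ij}$, the basis argument, or a separate factorization lemma. It is the shortest complete proof we know, but the saving is modest. The original is already brief, we keep its outline, and our ingredients are classical. We have also not been able to make a line-by-line comparison with the two later notes or with the proof in Alfakih (2010).

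Section 2 contains the whole proof. Section 3 removes assumption (1.3). Sections 4 and 5, which assume (1.3) again, derive the second-order and full-dimensional results from a single identity.

## 2. Proving the Inverse Theorem

Let $\mathbf u$ be the vector of $n$ ones, and let $r\triangleq\operatorname{rank}(\mathbf X)$. The vectors orthogonal to $\mathbf u$ and to the columns of $\mathbf X$ form a space of dimension $n-r-1$. Let the columns of $\mathbf K$ be an orthonormal basis of this space, so that $\mathbf K\mathbf K'$ is the projector onto it. If $r=n-1$, then $\mathbf K$ is empty and products $\mathbf{KMK}'$ are zero. A subscript $i$ on a matrix product selects row $i$.

**Theorem 2.1 (Inverse).** *Assume (1.3). Then $X^+(\mathbf X,\mathbf W)$ consists of the matrices $\Delta$ with zero diagonal and*

$$\delta_{ij}=d_{ij}\Bigl(1-\frac{t_{ij}}{w_{ij}}\Bigr),\qquad t_{ij}\le w_{ij}\qquad(i\ne j), \tag{2.1}$$

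*where $\mathbf T=\mathbf{KMK}'$ for some real symmetric $\mathbf M$ of order $n-r-1$.*

*Proof.* The equation in (2.1) says that $t_{ij}=w_{ij}(1-\delta_{ij}/d_{ij})$, and the inequality says that $\delta_{ij}\ge0$. This $t_{ij}$ is the derivative of STRESS with respect to $d_{ij}^2$. By the chain rule, whatever we put on the diagonal of $\mathbf T$,

$$-\frac12\,\frac{\partial\sigma}{\partial\mathbf x_i}=\sum_{j=1}^n t_{ij}(\mathbf x_j-\mathbf x_i)=(\mathbf{TX})_i-(\mathbf{Tu})_i\,\mathbf x_i. \tag{2.2}$$

If $\mathbf T=\mathbf{KMK}'$, both terms on the right vanish, so $\mathbf X$ is stationary.

If $\mathbf X$ is stationary, choose the diagonal so that $\mathbf{Tu}=\mathbf 0$. Then (2.2) gives $\mathbf{TX}=\mathbf 0$. The rows of $\mathbf T$ are therefore fixed by the projector, that is, $\mathbf T=\mathbf{TKK}'$. Transposing and substituting gives $\mathbf T=\mathbf{KK}'\mathbf T=\mathbf K(\mathbf K'\mathbf{TK})\mathbf K'$, and $\mathbf M=\mathbf K'\mathbf{TK}$ is symmetric. ■

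The saving comes from two places. Equation (2.2) holds for every diagonal, so it serves both directions without a basis for the doubly centered matrices. And $\mathbf M$ is written down directly, so its existence and symmetry need no separate argument. That the diagonal is free was noted by De Leeuw and Groenen after their proof. Inserting projectors on both sides is a standard device for linear matrix equations (Penrose 1955).

**Corollary 2.2 (Polytope).** *Assume (1.3). Then $X^+(\mathbf X,\mathbf W)$ is a compact convex polyhedron of dimension $\frac12(n-r)(n-r-1)$ that contains the distance matrix of $\mathbf X$. If two of its elements satisfy $\Delta_1\le\Delta_2$ elementwise, they are equal.*

*Proof.* The affine map from $\mathbf M$ to $\Delta$ is one-to-one: $\Delta$ determines the off-diagonal part of $\mathbf T$, the equation $\mathbf{Tu}=\mathbf 0$ determines the diagonal, and $\mathbf M=\mathbf K'\mathbf{TK}$. The linear inequalities in (2.1) hold strictly at $\mathbf M=\mathbf 0$, where $\delta_{ij}=d_{ij}$. Thus we have a closed convex polyhedron of the stated dimension.

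At a stationary point, the derivative of $\sigma(\lambda\mathbf X)$ at $\lambda=1$ is zero. Hence

$$\sum_{i<j}w_{ij}d_{ij}\,\delta_{ij}=\sum_{i<j}w_{ij}d_{ij}^2. \tag{2.3}$$

The right side does not depend on $\Delta$, and all coefficients $w_{ij}d_{ij}$ are positive. This bounds the nonnegative $\delta_{ij}$, and it also proves the last assertion. ■

For an illustration we use the Square Example of De Leeuw and Groenen. It has unit weights and four points in cyclic order on a unit square. Here $\mathbf K=\frac12(1,-1,1,-1)'$. With $\mathbf M=4\theta$, we have $t_{ij}=-\theta$ on the sides and $t_{ij}=\theta$ on the diagonals. The inverse map is the segment

$$\delta_{\rm side}=1+\theta,\qquad \delta_{\rm diagonal}=\sqrt2\,(1-\theta),\qquad -1\le\theta\le1. \tag{2.4}$$

## 3. Allowing Zero Weights and Distances

Once the denominator in (2.1) is cleared, assumption (1.3) can be dropped. A pair of coincident points then plays the same role as a diagonal element of $\mathbf T$.

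**Theorem 3.1 (Degenerate).** *Let $\mathbf X$ be any configuration, and let $\mathbf W,\Delta\in H^{n\times n}$. Then $\mathbf X$ is stationary if and only if there is a real symmetric $\mathbf M$ such that $\mathbf T=\mathbf{KMK}'$ satisfies*

$$w_{ij}(d_{ij}-\delta_{ij})=d_{ij}\,t_{ij}\qquad(i\ne j). \tag{3.1}$$

*Proof.* We first show that either condition forces $w_{ij}\delta_{ij}=0$ whenever $d_{ij}=0$. For (3.1) this is immediate. For stationarity, add $\varepsilon$ to the first coordinate of point $i$ only. STRESS becomes a function of $\varepsilon$ that is differentiable at zero, minus

$$2|\varepsilon|\sum_{j:\,d_{ij}=0}w_{ij}\delta_{ij}.$$

This sum of nonnegative terms must therefore vanish.

We may thus assume that $w_{ij}\delta_{ij}=0$ whenever $d_{ij}=0$. Then (3.1) determines $t_{ij}$ if $d_{ij}>0$, and leaves it free if $d_{ij}=0$. A pair of the second kind contributes a constant plus a weighted squared distance to STRESS, with zero gradient at $\mathbf X$. Its contribution $t_{ij}(\mathbf x_j-\mathbf x_i)$ to (2.2) is zero as well.

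Hence (2.2) holds for every symmetric $\mathbf T$ that satisfies (3.1). The two paragraphs following (2.2) now apply unchanged. ■

## 4. Expanding STRESS

From here on we assume (1.3). For $\Delta\in X^+(\mathbf X,\mathbf W)$, we write $\mathbf M$ and $\mathbf T=\mathbf{KMK}'$ for the matrices of Theorem 2.1.

The next identity makes the majorization idea of De Leeuw (1977) exact by retaining a remainder. Its two terms correspond to the stress and stiffness energies of Connelly and Whiteley (1996).

**Lemma 4.1 (Expansion).** *Assume (1.3), and let $\Delta\in X^+(\mathbf X,\mathbf W)$. For every $\mathbf Y$ with $n$ rows and any number of columns,*

$$\sigma(\mathbf Y)-\sigma(\mathbf X)=-\operatorname{tr}\mathbf Y'\mathbf{TY}+\sum_{i<j}(w_{ij}-t_{ij})\,(d_{ij}(\mathbf Y)-d_{ij})^2. \tag{4.1}$$

*Proof.* Fix a pair, omit its indices, and put $e=d_{ij}(\mathbf Y)$. Because $w\delta=(w-t)d$,

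$$\begin{aligned}w(\delta-e)^2-w(\delta-d)^2&=w(e^2-d^2)-2(w-t)\,d\,(e-d)\\&=t(e^2-d^2)+(w-t)(e-d)^2.\end{aligned}$$

Now sum over the pairs. From $\mathbf{Tu}=\mathbf 0$ we get $\sum_{i<j}t_{ij}d_{ij}^2(\mathbf Y)=-\operatorname{tr}\mathbf Y'\mathbf{TY}$, and this quantity is zero at $\mathbf Y=\mathbf X$. ■

Theorem 5.1 of De Leeuw and Groenen follows without constructing the Hessian matrix.

**Theorem 4.2 (Second Order).** *Assume (1.3). The $\Delta\in X^+(\mathbf X,\mathbf W)$ for which STRESS has a positive semidefinite Hessian at $\mathbf X$ form a compact convex set.*

*Proof.* Put $\mathbf Y=\mathbf X+\varepsilon\mathbf Z$ in (4.1), and use $\mathbf{TX}=\mathbf 0$. The coefficient of $\varepsilon^2$ is

$$-\operatorname{tr}\mathbf Z'\mathbf{TZ}+\sum_{i<j}(w_{ij}-t_{ij})\left[\frac{(\mathbf x_i-\mathbf x_j)(\mathbf z_i-\mathbf z_j)'}{d_{ij}}\right]^2. \tag{4.2}$$

The Hessian is positive semidefinite exactly when (4.2) is nonnegative for all $\mathbf Z$. For each $\mathbf Z$ this is a linear inequality in $\mathbf M$. Together these inequalities cut a closed convex subset out of the polyhedron of Corollary 2.2. ■

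## 5. Full-dimensional Solutions

We call $\mathbf X$ a *full-dimensional solution* if no configuration, with any number of columns, has lower STRESS. De Leeuw and Groenen (1997, Theorem 6.2) treat this case with optimality conditions over a convex cone. We use the Expansion Lemma instead, together with the familiar device of appending a small column (cf. Journée, Bach, Absil, and Sepulchre 2010).

**Theorem 5.1 (Full).** *Assume (1.3). Then $\mathbf X$ is a full-dimensional solution if and only if $\Delta\in X^+(\mathbf X,\mathbf W)$ and $\mathbf M$ is negative semidefinite. These $\Delta$ form a compact convex set.*

*Proof.* If $\Delta\in X^+(\mathbf X,\mathbf W)$ and $\mathbf M$ is negative semidefinite, both terms on the right of (4.1) are nonnegative, because $t_{ij}\le w_{ij}$.

Conversely, a full-dimensional solution is stationary, since (1.3) makes STRESS differentiable at $\mathbf X$. For any vector $\mathbf a$, let $\mathbf Y=[\,\mathbf X\mid\varepsilon\mathbf{Ka}\,]$. Then $d_{ij}(\mathbf Y)-d_{ij}=O(\varepsilon^2)$, and (4.1) gives

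$$0\le\sigma(\mathbf Y)-\sigma(\mathbf X)=-\varepsilon^2\,\mathbf a'\mathbf{Ma}+O(\varepsilon^4).$$

Hence $\mathbf a'\mathbf{Ma}\le0$.

The negative semidefinite matrices form a closed convex cone, so the last assertion follows from Corollary 2.2. ■

De Leeuw and Groenen obtain a *positive* semidefinite $\mathbf M$ at this point. The discrepancy arises because the off-diagonal elements of their matrix $\sum t_{ij}\mathbf A_{ij}$ are opposite in sign to the $t_{ij}$. It affects neither their Inverse Theorem nor the statement of their Theorem 6.2.

It does affect the Square Example, where the square is a full-dimensional solution for $-1\le\theta\le0$, and not for $0<\theta\le1$. As a check, take $0<\theta\le1$ and $c=(1-\theta)/\sqrt2$. The points $(c,0,0)$, $(0,c,2\sqrt\theta)$, $(-c,0,0)$, and $(0,-c,2\sqrt\theta)$ reproduce (2.4) exactly, whereas the square has STRESS $8\theta^2>0$.
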